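# The Price of Common Demands in Caching with Uncoded Prefetching: Many-User Listening Load and Decoding Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files serves $K$ users over a shared link, and each user stores a fraction $\mu$ of the library without coding. Yu, Maddah-Ali and Avestimehr found the minimum rate of this system. Their scheme omits messages that repeated demands make redundant, and they left efficient decoding open. We study what the omission costs the users.

A user's *listening load* is the normalized number of broadcast bits it reads, at positions that do not depend on the file contents. For fixed $N\ge2$ and $\mu$, and $K\to\infty$, we determine both end points of the tradeoff between rate and listening load, over all uncoded prefetchings and all deliveries, linear or not. At the minimum rate, the least possible load is exactly the fraction $\mu+(1-\mu)/N$ of the broadcast, strictly more than a user is missing. If users read only as much as they are missing, the earlier scheme of Maddah-Ali and Niesen is optimal. We obtain the whole tradeoff for prefetchings that store almost every bit at about $\mu K$ users, provided that $N=2$ or $N(1-\mu)^{N-1}\le1$.

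For finite $K$ and symmetric batch prefetching, we decode the original broadcast with $3K\mu$ XORs per missing bit. For this prefetching, fixed $\mu$, suitably large files and $N_{\rm e}\ge2$ distinct requests, the least decoding cost of a zero-error rate-optimal delivery is $\Theta(N_{\rm e})$ gates per bit.

## I. Introduction

Caching lowers the traffic on a shared link by storing content at the users before they make requests. Maddah-Ali and Niesen [1] showed that the server can exploit these caches by broadcasting XORs that serve many users at once. In their scheme a user reads only the messages addressed to it, and each one yields a piece of its file.

With uncoded caches, this scheme is optimal when demands are distinct [3]. Yu, Maddah-Ali and Avestimehr [2] settled the general case. They observed that repeated demands make some messages linear combinations of the others, and proved that dropping these messages gives the minimum rate. The users must then rebuild what was dropped. The rule in [2] may combine exponentially many messages to rebuild a single one, and [2, Remark 10] asks for efficient decoding. Later work extended the rule to linear function retrieval and to general coefficients [4], [5].

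Rebuilding has two costs. One is computation. The other is listening, since a user must read messages addressed to others. Listening matters to a receiver that sleeps between packets. It also determines the capacity needed on a user's access link when a switch forwards packets without recoding them.

Index codes with limited listening were studied in [6], [7]. In particular, Natarajan et al. [7] found the optimal rate at minimum listening for problems in which each message has a single receiver. Repeated demands fall outside that class. To our knowledge, their listening cost has not been determined.

In this paper we show that the gain of [2] requires little extra computation, but that it does require extra listening. Our contributions are as follows.

- We give a new delivery for symmetric batch prefetching. The server broadcasts a smaller *virtual library* that generates the same multicast messages as the real one. This delivery has the optimal rate and is locally decodable. It also yields a fast decoder for the original broadcast.
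- For a fixed library and many users, we prove that this delivery has the least listening load among all rate-optimal schemes with uncoded prefetching. We also prove that no such prefetching improves on the rate of [1] without extra listening.
- In the same regime, we find the entire tradeoff for regular prefetchings when $N=2$ or $N(1-\mu)^{N-1}\le1$.
- For symmetric batch prefetching, fixed $\mu$ and large files, we determine the order of the decoding complexity of zero-error rate-optimal delivery.

Section II defines the problem and Section III states the results. Section IV presents the delivery scheme, and Section V proves the converse for listening. Section VI treats decoding complexity.

## II. System Model and Problem Definition

### A. System Model

The library consists of $N\ge2$ files $W_1,\dots,W_N$, each of $F$ independent uniform bits. Each of $K$ users stores at most $\mu NF$ library bits, where $0<\mu<1$. We write $\nu=1-\mu$ and denote the cache of user $k$ by $Z_k$. A demand $\boldsymbol d=(d_1,\dots,d_K)$ contains $N_{\rm e}$ distinct requests.

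Given $\boldsymbol d$, the server sends a string $X$ of $R(\boldsymbol d)F$ bits, which may be any function of the library. User $k$ reads the positions in a set $\mathcal A_k$. This set may depend on the prefetching and the demand, but not on the file contents. The user must recover $W_{d_k}$ from $(X_{\mathcal A_k},Z_k)$ with error probability at most $\epsilon$. The *listening load* is
$$\lambda(\boldsymbol d)=\max_k|\mathcal A_k|/F .$$

We recall the scheme of [1], [2]. For an integer $t$, *symmetric batch prefetching* splits each file into equal subfiles $W_{n,S}$, indexed by the $t$-subsets $S$ of users, and stores $W_{n,S}$ at the users in $S$. Each $(t+1)$-subset $A$ has a message
$$Y_A=\bigoplus_{k\in A}W_{d_k,A\setminus\{k\}}. \tag{1}$$
The scheme of [1] sends all these messages. The scheme of [2] chooses one *leader* for each requested file and sends only the messages whose index contains a leader. Its rate is
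$$R^*(\boldsymbol d)=\frac{\binom K{t+1}-\binom{K-N_{\rm e}}{t+1}}{\binom Kt},$$
where $\binom ab=0$ for $a<b$. This rate is optimal for the given prefetching and demand, and its average is optimal among uncoded prefetchings [2].

We use the following identity from [2, Lemma 1].

**Fact 1.** Let $U$ be the set of leaders and let $A$ be a set of $t+1$ non-leaders. For every content of the library, $Y_A$ is the XOR of the messages $Y_{(A\cup U)\setminus T}$, where $T\ne U$ ranges over the subsets of $A\cup U$ containing exactly one user for each requested file. The index of each of these messages contains a leader.

### B. Problem Definition

Fix $N$ and $\mu$. A pair $(R,\lambda)$ is *achievable* if there is a sequence of schemes with $K,F\to\infty$ and $\epsilon\to0$ such that
$$\limsup\mathbb E[R(\boldsymbol d)]\le R,\qquad \limsup\mathbb E[\lambda(\boldsymbol d)]\le\lambda ,$$
where $\boldsymbol d$ is uniform on $\{1,\dots,N\}^K$. Our constructions meet their bounds for every demand, so Theorems 1 and 2 also hold for peak rate and peak load.

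The *level* of a library bit is the fraction of users that store it. A sequence of prefetchings is *regular* if the average of $|\text{level}-\mu|$ over the library tends to zero. Symmetric batch prefetching with $t=\lfloor K\mu\rfloor$ is regular.

A *missing bit* of a user is a requested bit that it does not store. The *decoding cost* of a user is the number of gates, each with at most two inputs, in a circuit that computes its missing bits for the given demand.

## III. Main Results

Define
$$r_s(m)=\sum_{\ell=1}^s(1-m)^\ell,\qquad r_s=r_s(\mu)=\frac\nu\mu(1-\nu^s).$$
The optimal rate of [2] tends to $r_N$ as $K\to\infty$. The rate of [1], with memory sharing, tends to
$$R_0=\begin{cases}\nu/\mu, & \mu\ge\frac2{N+1},\\[2pt] N-\frac{(N+1)^2}4\,\mu, & \mu\le\frac2{N+1}.\end{cases}$$

**Theorem 1.** Fix $N\ge2$ and $0<\mu<1$. Over all uncoded prefetchings and all deliveries, the following hold.

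(a) The least achievable rate is $r_N$, and the least listening load achievable at this rate is
$$\lambda^*=\Big(\mu+\frac\nu N\Big)r_N=\nu+\frac\nu N\big(r_N-N\nu^N\big). \tag{2}$$

(b) The least achievable listening load is $\nu$, and the least rate achievable at this load is $R_0$.

*Remark 1.* Since $r_N>N\nu^N$, we have $\lambda^*>\nu$. By part (b), every asymptotic improvement on the rate of [1] by uncoded prefetching forces users to read more than they are missing. For example, with $N=30$ and caches of two files, the rate can fall from $14$ to about $12.23$. Reaching that rate takes about $28\%$ more listening.

**Theorem 2.** Every pair achievable with regular prefetching satisfies $R\ge r_N$, $\lambda\ge\nu$ and
$$\lambda\ \ge\ \lambda^*-\frac{\nu\kappa}N(R-r_N),\qquad \kappa=N-1+\frac{\max\{0,\,1-N\nu^{N-1}\}}{\nu^N}. \tag{3}$$
If $N=2$ or $N\nu^{N-1}\le1$, then every pair satisfying these three inequalities is achievable with regular prefetching. The tradeoff is then the segment from $(r_N,\lambda^*)$ to $(\min\{N\nu,\nu/\mu\},\nu)$.

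*Remark 2.* The condition $N\nu^{N-1}\le1$ holds if $\mu\ge1/2$ or $\mu\ge\ln N/(N-1)$. Regularity is a real restriction in Theorem 2. For $N=2$ and $\mu=1/2$, load $\nu$ requires rate $1$ with regular prefetching, whereas $R_0=7/8$.

The next two theorems hold for finite $K$.

**Theorem 3.** Use symmetric batch prefetching with $t=K\mu\in\{1,\dots,K-1\}$. Let $\boldsymbol d$ be any demand, and let $F$ be divisible by $N_{\rm e}\binom Kt$.

(a) Every user can decode the broadcast of [2] with at most $3t$ XORs per missing bit.

(b) There is a zero-error delivery of rate $R^*(\boldsymbol d)$ in which each missing bit is the XOR of at most $t+1$ broadcast bits and $t$ cached bits, and
$$\lambda(\boldsymbol d)\le\frac{\binom{K-1}t-\binom{K-N_{\rm e}-1}t+\frac1{N_{\rm e}}\sum_{n=1}^{N_{\rm e}}\binom{K-n-1}t}{\binom Kt}. \tag{4}$$

*Remark 3.* Part (a) answers the question in [2, Remark 10]. A leader spends $t$ XORs per missing bit, so the other users need at most three times as many. By comparison, Fact 1 combines $2^{t+1}-1$ messages when the users in $A$ have distinct requests.

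**Theorem 4.** Use symmetric batch prefetching with $t=K\mu\in\{1,\dots,K-1\}$, and let $\boldsymbol d$ be any demand.

(a) In every zero-error delivery of rate $R^*(\boldsymbol d)$, every user has decoding cost at least $(N_{\rm e}-1)\,t/(K-1)$ per missing bit.

(b) If $F$ is divisible by $(K!)^{2N_{\rm e}}\binom Kt$, some zero-error delivery of rate $R^*(\boldsymbol d)$ can be decoded by every user with $O(N_{\rm e}F/\mu)$ XORs. The implied constant is absolute.

*Remark 4.* For fixed $\mu$, $N_{\rm e}\ge2$ and such $F$, the least decoding cost is therefore $\Theta(N_{\rm e})$ per bit, whatever the number of users. Theorem 3 needs much smaller files, and is order-optimal when $N_{\rm e}$ is proportional to $K$.

## IV. The Delivery Scheme

### A. Motivating Example

Take four users, two files $A$ and $B$, and $t=1$, so that user $k$ stores $A_k$ and $B_k$. Let the demand be $(A,A,B,B)$, with leaders $1$ and $3$. The scheme of [2] omits $Y_{\{2,4\}}=A_4\oplus B_2$, which is the XOR of three transmitted messages.

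We instead send the five subfiles
$$A'_2=A_1\oplus A_2,\quad A'_3=A_3\oplus B_1,\quad A'_4=A_4\oplus B_1,$$
$$B'_2=B_1\oplus B_2,\quad B'_4=B_3\oplus B_4,$$
and set $A'_1=B'_1=B'_3=0$. The files $A',B'$ generate the same six messages as $A,B$. For instance, $Y_{\{2,4\}}=A'_4\oplus B'_2$.

Each user can now form its own messages from the primed files. User 4 reads three subfiles and user 2 reads four. If the two files exchange roles on half of the data, each of these users reads $3.5$.

### B. General Scheme

We now prove Theorem 3. Label the requested files $1,\dots,N_{\rm e}$ in any order, and let $u_n$ be the leader for file $n$. Let $\mathcal S_n$ be the family of $t$-subsets of users that avoid $u_1,\dots,u_n$.

Define a virtual library $V$ as follows. Set $V_{n,S}=0$ for $S\notin\mathcal S_n$. For $S\in\mathcal S_n$, define recursively in $n$
$$V_{n,S}=Y_{S\cup\{u_n\}}\oplus\bigoplus_{k\in S:\ d_k<n}V_{d_k,(S\cup\{u_n\})\setminus\{k\}}. \tag{5}$$

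We claim that, for every $(t+1)$-subset $A$,
$$Y_A=\bigoplus_{k\in A}V_{d_k,A\setminus\{k\}}. \tag{6}$$
Suppose first that $A$ contains a leader, and let $n$ be the least index with $u_n\in A$. If $k\ne u_n$ and $d_k\ge n$, the term indexed by $k$ vanishes, because $A\setminus\{k\}$ contains $u_n$. What remains of (6) is (5) with $S=A\setminus\{u_n\}$. So $V$ and $W$ generate the same messages on all sets containing a leader. Fact 1 applies to both libraries, and extends the equality to the other sets.

Comparing (1) and (6) gives, for every user $j$ and every $S\not\ni j$,
$$W_{d_j,S}=V_{d_j,S}\oplus\bigoplus_{k\in S}\Big(V_{d_k,(S\cup\{j\})\setminus\{k\}}\oplus W_{d_k,(S\cup\{j\})\setminus\{k\}}\Big). \tag{7}$$
User $j$ stores every subfile of $W$ on the right side.

*Proof of Theorem 3(b).* The server sends $V_{n,S}$ for all $n$ and all $S\in\mathcal S_n$. These are
$$\sum_{n=1}^{N_{\rm e}}\binom{K-n}t=\binom K{t+1}-\binom{K-N_{\rm e}}{t+1}$$
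subfiles, so the rate is $R^*(\boldsymbol d)$. Equation (7) is the claimed local decoder.

A user $j$ requesting file $n$ reads only the virtual file $n$ and those other virtual subfiles whose index contains $j$. Their number is at most
$$\binom{K-n}t+\sum_{m\ne n}\binom{K-m-1}{t-1}=\binom{K-1}t-\binom{K-N_{\rm e}-1}t+\binom{K-n-1}t .$$
Split each subfile into $N_{\rm e}$ parts, and use a different cyclic shift of the file labels on each part. This averages the bound over $n$ and gives (4). ∎

*Proof of Theorem 3(a).* A leader decodes directly from (1). Let $j$ be a non-leader. The broadcast of [2] does not depend on the order of the labels, so user $j$ may label its own file $1$. Then $V_{1,S}=Y_{S\cup\{u_1\}}$ is received directly.

The user next computes all $V_{n,S}$ with $n\ge2$ and $j\in S\in\mathcal S_n$ from (5), in increasing order of $n$. This is possible because each virtual subfile on the right side of (5) either belongs to file $1$ or has an index containing $j$. There are at most $\binom{K-1}t$ subfiles to compute, each taking at most $t$ XORs per bit.

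Finally, (7) takes at most $2t$ XORs per bit for each of the $\binom{K-1}t$ missing subfiles. ∎

Time-sharing among bases of the broadcast in order to equalize listening was used for unicast index coding in [7].

### C. Achievability in Theorems 1 and 2

Let $t=\lfloor K\mu\rfloor$ and $K\to\infty$. Then $\binom{K-n}t/\binom Kt\to\nu^n$ for each fixed $n$. Symmetric batch prefetching achieves three pairs.

- Theorem 3(b) with $N_{\rm e}=N$ achieves $(r_N,\lambda^*)$. If fewer files are requested, divide the users into $N$ nonempty classes with a common request in each, and treat the classes as requesting different files.
- The delivery of [1] achieves $(\nu/\mu,\nu)$.
- Sending each requested file separately, by Theorem 3(b) for the demand in which everyone requests that file, achieves $(N\nu,\nu)$.

Splitting subfiles between these deliveries gives the segment in Theorem 2.

It remains to achieve $(R_0,\nu)$ for $\mu<\alpha$, where $\alpha=2/(N+1)$. Apply the scheme of [1] with cache fraction $\alpha$ to a fraction $\mu/\alpha$ of each file, and send the remainder of each requested file uncoded. The limiting load is $\nu$, and the limiting rate is
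$$\frac\mu\alpha\cdot\frac{1-\alpha}\alpha+\Big(1-\frac\mu\alpha\Big)N=R_0 .$$

## V. Converse

The proof combines two bounds. The first says that users with different requests must together read enough bits. The second says that a bit read by too many users with the same request either carries no interference or causes extra listening.

In this section, entropies, sizes of sets of bits, and sums over bits are divided by $F$. We index library bits by $b$ and broadcast positions by $i$. Thus $\sum_b1=N$ and $\sum_i1=R(\boldsymbol d)$.

### A. Two Bounds

The first bound is the acyclic bound of [8], used for caching in [2], [3], applied only to the positions that are read.

**Lemma 1.** Let users $k_1,\dots,k_s$ request distinct files, and let $\mathcal U=\bigcup_\ell\mathcal A_{k_\ell}$. Fix a set $\mathcal T$ of library bits. Let $Q$ consist, for each $\ell$, of the bits of file $d_{k_\ell}$ outside $\mathcal T$ that none of $k_1,\dots,k_\ell$ stores. Then
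$$H(X_{\mathcal U}\mid W_{\mathcal T})\ge|Q|-(1/F+s^2\epsilon).$$
If $\epsilon=0$, the last term can be omitted.

*Proof.* Given $X_{\mathcal U}$ and all library bits outside $Q$, run the decoders of $k_1,\dots,k_s$ in order. The cache of $k_\ell$ meets $Q$ only in files that have already been decoded. Hence $W_Q$ is recovered with error probability at most $s\epsilon$. Since $\mathcal T\subseteq Q^c$, we have $H(X_{\mathcal U}|W_{\mathcal T})\ge I(X_{\mathcal U};W_Q|W_{Q^c})$, and Fano's inequality finishes the proof. ∎

Now fix a demand in which every file is requested, and abbreviate $R(\boldsymbol d),\lambda(\boldsymbol d)$ to $R_{\boldsymbol d},\lambda_{\boldsymbol d}$. Let $G_n$ be the set of users requesting file $n$. Choose users $j_n\in G_n$ independently and uniformly, and put
$$p_{i,n}=\Pr(i\in\mathcal A_{j_n}),\qquad m_{b,n}=\Pr(j_n\text{ stores }b).$$

Assign to each library bit a number $m_b\in[0,1]$. We use two choices: the true level of $b$, or, for regular prefetching, the constant $\mu$. Let
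$$\delta=\sum_b\sum_n|m_{b,n}-m_b| .$$
We write $x\gtrsim y$ if $x\ge y-C(\delta+\epsilon+1/F)$, where $C$ depends only on $N$ and $\mu$.

These errors vanish after averaging over demands. Given $|G_n|=g\ge1$, the set $G_n$ is a uniform $g$-subset of users. So $m_{b,n}$ has mean equal to the level of $b$ and variance at most $1/(4g)$. Also, each $|G_n|$ tends to infinity in probability. For both choices of $m_b$, therefore, all files are requested with probability tending to one, and $\delta$ has vanishing mean on that event.

Consequently, a bound
$$aR_{\boldsymbol d}+a'\lambda_{\boldsymbol d}\gtrsim c$$
with constants $a,a'\ge0$, and with $c$ bounded and independent of $\boldsymbol d$, implies $aR+a'\lambda\ge\limsup c$ for the pair achieved by the sequence. We call this step *averaging*.

Let $\mathcal N$ be a set of $s$ files and let $\mathcal U_{\mathcal N}=\bigcup_{n\in\mathcal N}\mathcal A_{j_n}$. Apply Lemma 1 to the users $j_n$, $n\in\mathcal N$, in uniformly random order. Each file takes each place with probability $1/s$, and the users are independent. Hence
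$$\mathbb E\,H\big(X_{\mathcal U_{\mathcal N}}\mid (W_n)_{n\notin\mathcal N}\big)\gtrsim\frac1s\sum_{b\text{ in files }\mathcal N}r_s(m_b), \tag{8}$$
where the expectation is over the chosen users.

For the second bound, let $W^{>\theta}$ denote the library bits with $m_b>\theta$, and define
$$\mathcal B_n(\theta)=\{i:p_{i,n}>\theta\},\qquad c_n(\theta)=H\big(X_{\mathcal B_n(\theta)}\mid W_n,W^{>\theta}\big).$$
The next lemma applies a Shearer-type inequality [9], [10] to the library bits and the broadcast bits together.

**Lemma 2.** For each file $n$, with $\nu_n=\sum_{b\text{ in file }n}(1-m_b)$,
$$\lambda_{\boldsymbol d}\gtrsim\nu_n+\int_0^1c_n(\theta)\,d\theta. \tag{9}$$

*Proof.* Give weight $1$ to the bits of $W_n$, weight $m_b$ to each other library bit $b$, and weight $p_{i,n}$ to broadcast bit $i$. List all these bits in order of nonincreasing weight. Denote the weight of item $v$ by $\pi_v$. Let $\eta_v\in[0,1]$ be its unnormalized entropy given all earlier items.

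By the chain rule, the entropy of any set of items is at least the sum of their $\eta_v$, with equality for initial segments of the list. Apply this to the random set formed by $W_n$, $Z_{j_n}$ and $X_{\mathcal A_{j_n}}$. It contains item $v$ with probability $\pi_v$, except that $m_{b,n}$ replaces $m_b$. Therefore
$$\begin{aligned}
\mathbb E\,H(W_n,Z_{j_n},X_{\mathcal A_{j_n}})&\ge\sum_v\pi_v\eta_v-\delta\\
&=\int_0^1H\big(W_n,W^{>\theta},X_{\mathcal B_n(\theta)}\big)\,d\theta-\delta\\
&=\nu_n+\sum_bm_b+\int_0^1c_n(\theta)\,d\theta-\delta .
\end{aligned}$$
On the other hand, user $j_n$ decodes $W_n$. By Fano's inequality, the left side is at most
$$\mathbb E|Z_{j_n}|+\lambda_{\boldsymbol d}+\epsilon+1/F .$$
Since $\mathbb E|Z_{j_n}|\le\sum_bm_b+\delta$, the lemma follows. ∎

With true levels, the memory constraint gives $\sum_bm_b\le N\mu$, and so $\sum_n\nu_n\ge N\nu$. Summing (9) over $n$ yields
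$$\sum_n\int_0^1c_n(\theta)\,d\theta\ \lesssim\ N(\lambda_{\boldsymbol d}-\nu). \tag{10}$$
In particular, every achievable pair has $\lambda\ge\nu$.

Also, $r_N(m)$ is decreasing on $[0,1]$ and has second derivative at least $2$. Thus (8), applied to all $N$ files with true levels, gives
$$R_{\boldsymbol d}\gtrsim\frac1N\sum_br_N(m_b)\ge r_N+\frac1N\sum_b(m_b-\mu)^2. \tag{11}$$
Every achievable pair therefore has $R\ge r_N$.

### B. Proof of Theorem 2 and Theorem 1(a)

Assume regular prefetching and take $m_b=\mu$. For $\theta\ge\mu$, the set $W^{>\theta}$ is empty.

Fix $n$, and let $\mathcal U=\bigcup_{k\ne n}\mathcal A_{j_k}$. Position $i$ belongs to $\mathcal U$ with probability
$$q_{i,n}=1-\prod_{k\ne n}(1-p_{i,k}).$$
For $\theta\ge\mu$ we have $H(X_{\mathcal U}|W_n)\le c_n(\theta)+|\mathcal U\setminus\mathcal B_n(\theta)|$. Taking expectations and using (8),
$$c_n(\theta)\gtrsim r_{N-1}-\sum_{i:\ p_{i,n}\le\theta}q_{i,n}.$$

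Put $y_{i,n}=\min\{1,(1-p_{i,n})/\nu\}$ and $\Pi_i=\prod_ny_{i,n}$. The set of $\theta\in[\mu,1]$ with $\theta\ge p_{i,n}$ has length $\nu y_{i,n}$. Integrating over $[\mu,1]$ and using (9), we obtain
$$\frac{\lambda_{\boldsymbol d}-\nu}\nu\gtrsim r_{N-1}-\sum_iy_{i,n}q_{i,n}. \tag{12}$$

Since $1-p_{i,k}\ge\nu y_{i,k}$, we have $y_{i,n}q_{i,n}\le y_{i,n}-\nu^{N-1}\Pi_i$. Since all $y_{i,n}$ lie in $[0,1]$, we also have $\sum_ny_{i,n}\le N-1+\Pi_i$. Write $P=\sum_i\Pi_i$ and sum (12) over $n$:
$$\frac{N(\lambda_{\boldsymbol d}-\nu)}\nu\gtrsim Nr_{N-1}-(N-1)R_{\boldsymbol d}-(1-N\nu^{N-1})P. \tag{13}$$

To bound $P$, apply (8) to all files:
$$r_N\lesssim\sum_i\Big(1-\prod_n(1-p_{i,n})\Big)\le R_{\boldsymbol d}-\nu^NP .$$
If $1-N\nu^{N-1}>0$, substitute this bound into (13). Otherwise, discard the last term of (13), which is nonnegative. As $r_{N-1}=r_N-\nu^N$, both cases give
$$\frac{N(\lambda_{\boldsymbol d}-\nu)}\nu\gtrsim r_N-N\nu^N-\kappa(R_{\boldsymbol d}-r_N).$$
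Averaging proves (3).

The line in (3) reaches $\lambda=\nu$ at $R=r_N+(r_N-N\nu^N)/\kappa$. There are two cases to check.

- If $N\nu^{N-1}\le1$, then
$$r_N-N\nu^N=\frac\nu\mu\big(1-N\nu^{N-1}+(N-1)\nu^N\big)=\frac{\kappa\,\nu^{N+1}}\mu ,$$
so this value of $R$ is $\nu/\mu$.
- If $N=2$ and $2\nu>1$, then $\kappa=1$ and the value is $2\nu$.

Both $(\nu/\mu,\nu)$ and $(N\nu,\nu)$ are achievable by Section IV-C, so in each case the value is $\min\{N\nu,\nu/\mu\}$. This proves Theorem 2.

Now consider any sequence of uncoded prefetchings that achieves $(r_N,\lambda)$. Averaging (11) shows that the mean square deviation of the levels from $\mu$ tends to zero. The sequence is therefore regular, and (3) gives $\lambda\ge\lambda^*$. This proves Theorem 1(a). ∎

### C. Proof of Theorem 1(b)

Here the prefetching is arbitrary, and $m_b$ is the true level. Put $\alpha=\max\{\mu,2/(N+1)\}$ and $\beta=1-\alpha$. Define
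$$w(m)=\frac1{N\alpha^2}\max\Big\{0,\ 1-\frac{\beta^2}{1-m}\Big\},\qquad w(1)=0 .$$
This function is nonincreasing and Lipschitz, with constant $C_0=1/(N\alpha^2\beta^2)$. We need one elementary inequality, proved in Appendix A.

**Lemma 3.** If $0\le x\le y\le1$, then $y\,w(x)+(N-1)\,x\,w(y)\le1$.

Fix $n$ and $\theta$. Apply Lemma 1 to the single user $j_n$, conditioning on all other files and on $W^{>\theta}$. Under this conditioning, the positions in $\mathcal B_k(\theta)$ have entropy at most $c_k(\theta)$ for each $k\ne n$. Every other position read by $j_n$ contributes at most one bit. With $\hat p_{i,n}=\max_{k\ne n}p_{i,k}$, this gives
$$\sum_{b\text{ in file }n:\ m_b\le\theta}(1-m_b)\ \lesssim\ \sum_{k\ne n}c_k(\theta)+\sum_{i:\ \hat p_{i,n}\le\theta}p_{i,n}.$$

Multiply by $-w'(\theta)$, integrate over $[0,1]$, and sum over $n$. By (10),
$$\sum_b(1-m_b)w(m_b)\ \lesssim\ C_0N(N-1)(\lambda_{\boldsymbol d}-\nu)+\sum_i\sum_np_{i,n}\,w(\hat p_{i,n}). \tag{14}$$

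For a position $i$, let $y$ and $x$ be the largest and second largest of the numbers $p_{i,n}$. The inner sum is at most $y\,w(x)+(N-1)x\,w(y)$. By Lemma 3, the double sum is at most $R_{\boldsymbol d}$.

On the left side, $(1-m)w(m)\ge(1-\beta^2-m)/(N\alpha^2)$. Since $\sum_bm_b\le N\mu$, the left side of (14) is at least
$$\frac{1-\beta^2-\mu}{\alpha^2}=R_0 .$$
Averaging now gives
$$R+C_0N(N-1)(\lambda-\nu)\ge R_0 .$$
At $\lambda=\nu$, this is the required converse. ∎

## VI. Extension to Decoding Complexity

We now prove Theorem 4. Sizes in this section are not normalized.

### A. Lower Bound

Fix a user $j$ and a circuit that decodes its $\nu F$ missing bits. Let $m\ne d_j$ be a requested file, and let $u$ be a user requesting it. We claim that the circuit uses every bit of file $m$ that is stored by $j$ and not by $u$.

Suppose it ignores such a bit, and delete that bit from the cache of $j$. All users still decode. Apply Lemma 1 with $\epsilon=0$ to $j$, then $u$, and then one user for each remaining requested file. Before the deletion, the set $Q$ had $R^*(\boldsymbol d)F$ bits. It now has one more, which contradicts the assumed rate.

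The circuit therefore uses at least
$$(N_{\rm e}-1)F\binom{K-2}{t-1}\Big/\binom Kt=\frac{(N_{\rm e}-1)t}{K-1}\,\nu F$$
cached bits. By Lemma 1 for user $j$ alone, it also uses at least $\nu F$ broadcast bits.

After discarding everything that does not lead to an output, every input and every gate either is an output or feeds a gate. A circuit with $I$ inputs, $g$ gates and $\nu F$ outputs thus satisfies $I+g\le2g+\nu F$. Hence $g\ge I-\nu F$, which proves part (a). ∎

### B. A Delivery with Lower Decoding Cost

We replace the XORs in (1) by short codes acting within each group of users. The messages are grouped by the number of users they involve from each group, as in [12]. The short codes follow the recursive construction of [11]. Appendix B gives the proof, including the operation count.

**Lemma 4.** For $k\ge1$ and $0\le a\le k$, there is a binary linear code $\mathcal C(k,a)$ of length $k$ and dimension $a$ with the following property. A codeword can be recovered from any $a$ cyclically consecutive positions with at most $k$ XORs.

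Call positions $1,\dots,a$ the *first window*. For a word $z$, let $Pz$ be the codeword that agrees with $z$ there. The *syndrome* of $z$ consists of the remaining $k-a$ entries of $z\oplus Pz$.

The syndrome takes $O(k)$ XORs to compute. Conversely, $z$ can be recovered from its syndrome and any $a$ cyclically consecutive entries with $O(k)$ XORs, since the word $z\oplus Pz$ is then known and $Pz$ is a codeword.

**Arrays.** Label the requested files $1,\dots,N_{\rm e}$. Let $G_n$ be the group requesting file $n$, let $k=|G_n|$, and put $L=(K!)^2$.

For $0\le a\le k$, each ordering of $G_n$ defines a *wheel*: the list of its $k$ cyclic intervals of length $a$. Among the wheels of all orderings, every $a$-subset occurs $k\,a!\,(k-a)!$ times, and this number divides $L$. By repeating these wheels, we obtain a collection $\Omega_{n,a}$ of *slots*, partitioned into wheels, in which each $a$-subset labels exactly $L$ slots. In each wheel, the slots containing a given user of $G_n$ are $a$ cyclically consecutive positions.

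Split every subfile into $L^{N_{\rm e}}$ equal pieces. A requested file becomes an array indexed by tuples $(\omega_1,\dots,\omega_{N_{\rm e}})$, with one slot from each group and with label sizes summing to $t$. A user $j\in G_n$ stores exactly the entries with $j\in\omega_n$.

**Encoding.** For $1\le a\le k$, map vectors indexed by $\Omega_{n,a-1}$ to vectors indexed by $\Omega_{n,a}$ as follows. First take the syndrome of each wheel with respect to $\mathcal C(k,a-1)$. This gives
$$L\binom k{a-1}\frac{k-a+1}k=L\binom ka\frac ak$$
entries. Then use these entries, in any fixed order, as the first windows of codewords of $\mathcal C(k,a)$, one codeword for each wheel of $\Omega_{n,a}$.

Let $\phi_n$ apply this map along coordinate $n$ of an array. It ignores input entries with $|\omega_n|=k$, and sets output entries with $|\omega_n|=0$ to zero. Define
$$Y=\bigoplus_n\phi_nW_n ,$$
an array whose label sizes sum to $t+1$.

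The server sends the entries of $Y$ for which at least one slot lies in the first window of its wheel. For label sizes $(a_1,\dots,a_{N_{\rm e}})$, the fraction omitted is $\prod_n(1-a_n/|G_n|)$. This equals the fraction of $(t+1)$-sets with these group counts that avoid all leaders. The rate is therefore $R^*(\boldsymbol d)$.

**Decoding.** Let $P_n$ apply $P$ to every wheel along coordinate $n$. These maps commute, and $P_n\phi_n=\phi_n$. Hence $\prod_n(I\oplus P_n)Y=0$.

Write $Y=Y'\oplus Y''$, where $Y'$ is the transmitted part padded with zeros. Every $P_n$ annihilates $Y''$, so
$$Y''=\prod_n(I\oplus P_n)\,Y'.$$
Each user thus recovers $Y$ in $N_{\rm e}$ passes.

Consider a user $j\in G_n$ and the entries of $Y$ with $j\in\omega_n$. For $m\ne n$, the map $\phi_m$ does not change coordinate $n$. The user can therefore compute $\phi_mW_m$ at these entries from its cache and cancel it.

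This leaves $a$ consecutive positions of every codeword in $\phi_nW_n$. They determine the codewords, and hence the syndromes of $W_n$. The syndromes and the cached entries determine $W_n$; the ignored entries, with $|\omega_n|=k$, are all cached.

There are $O(N_{\rm e})$ passes in all. Each has cost linear in the combined size of a file and of $Y$, which is $F+F(K-t)/(t+1)\le F/\mu$. This proves part (b). ∎

## VII. Concluding Remarks

For a fixed library and many users, the schemes of [1] and [2] attain the rates at the two ends of one tradeoff. The first is optimal when users read only as much as they are missing. The second has the optimal rate, and after the change of basis (5) and the rotation of file labels it also has the least listening load possible at that rate.

We have not determined the interior of the tradeoff for irregular prefetchings, or for regular prefetchings with $N\ge3$ and $N\nu^{N-1}>1$. In the latter case, (3) is a lower bound and time-sharing gives an upper bound. The optimality of (4) is established only as $K\to\infty$. Our listening converse also does not cover users who choose the positions to read according to the bits they have already seen.

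## Appendix A: Proof of Lemma 3

Put $f=N\alpha^2w$. We must show that
$$yf(x)+(N-1)xf(y)\le N\alpha^2 .$$
We use three facts.

- The choice of $\alpha$ gives $N-1\ge2\beta/\alpha$.
- We have $f\le1-\beta^2=\alpha^2(1+2\beta/\alpha)\le N\alpha^2$.
- We have $mf(m)\le\alpha^2$ for all $m$. Indeed, where $f(m)>0$,
$$mf(m)=1+\beta^2-(1-m)-\frac{\beta^2}{1-m}\le1+\beta^2-2\beta=\alpha^2 .$$
In particular, $xf(y)\le\alpha^2$.

If $f(y)=0$, the second fact suffices. Otherwise put $\bar x=1-x$ and $\bar y=1-y$, so that $\bar x\ge\bar y>\beta^2$.

*Case 1: $x+y\ge1$.* Let $s=\bar x+\bar y\le1$. Using $\bar x\bar y\le s^2/4$,
$$\begin{aligned}
yf(x)+xf(y)&=2-s-\beta^2\Big(2+\frac{s(1-s)}{\bar x\bar y}\Big)\\
&\le2+2\beta^2-s-\frac{4\beta^2}s\ \le\ 2\alpha^2 .
\end{aligned}$$
Adding $(N-2)xf(y)\le(N-2)\alpha^2$ proves the claim.

*Case 2: $x+y<1$.* Here
$$\bar yy^2-\bar xx^2=(y-x)(x+y-x^2-xy-y^2)\ge0 .$$
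It follows that $\bar xx^2f(y)\le\bar yy^2f(y)\le\alpha^2\bar yy$. By the inequality of arithmetic and geometric means,
$$1-\beta^2-yf(x)=\bar yf(y)+\frac{\beta^2y}{\bar x}\ge2\beta\sqrt{\frac{\bar yyf(y)}{\bar x}}\ge\frac{2\beta}\alpha\,xf(y).$$
Thus $yf(x)+(2\beta/\alpha)xf(y)\le\alpha^2(1+2\beta/\alpha)$. Adding
$$(N-1-2\beta/\alpha)\,xf(y)\le(N-1-2\beta/\alpha)\,\alpha^2$$
proves the claim. ∎

## Appendix B: Proof of Lemma 4

We use induction on $k$. The cases $a=0$ and $a=k$ are immediate. Otherwise put $s=\min\{a,k-a\}$ and $k'=k-s$.

Map positions $\{1,\dots,k\}$ to $\{1,\dots,k'\}$ by setting $\rho(i)=i$ for $i\le s$ and $\rho(i)=i-s$ for $i>s$. Exactly $s$ positions have two preimages. Every cyclic window of length $s$ maps bijectively onto a cyclic window of length $s$. A window starting at $i\le s$ maps onto $\{1,\dots,s\}$, and a window starting at $i>s$ maps onto the window starting at $i-s$.

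If $s=a$, take the words $(y_{\rho(i)})_{i=1}^k$ with $y\in\mathcal C(k',a)$. Any $a$ consecutive entries reveal $a$ consecutive entries of $y$, and the induction hypothesis applies.

If $s<a$, take all words $z$ for which the word
$$y_p=\bigoplus_{i:\ \rho(i)=p}z_i,\qquad p=1,\dots,k',$$
belongs to $\mathcal C(k',k'-s)$. This code has dimension $(k'-s)+s=a$.

Given $a$ consecutive entries of $z$, the unknown entries form a window of length $s$. We can compute $y$ outside the image of that window, recover all of $y$ by induction, and then solve for each unknown entry of $z$. Each pair of positions with a common image costs one additional XOR. The total is at most $k'+s=k$. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018. arXiv:1609.07817.

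[3] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. IEEE Information Theory Workshop*, 2016.

[4] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval," *IEEE Trans. Inf. Theory*, vol. 67, no. 6, 2021.

[5] Y. Ma and D. Tuninetti, "A general coded caching scheme for scalar linear function retrieval," arXiv:2102.02122, 2021.

[6] I. Haviv and M. Langberg, "On linear index coding for random graphs," in *Proc. IEEE Int. Symp. Information Theory*, 2012.

[7] L. Natarajan, P. Krishnan, V. Lalitha, and H. Dau, "Locally decodable index codes," *IEEE Trans. Inf. Theory*, vol. 66, no. 12, 2020. arXiv:1910.08745; see also arXiv:1801.03895.

[8] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

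[9] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[10] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010.

[11] H. D. L. Hollmann and L. M. G. M. Tolhuizen, "Optimal codes for correcting a single (wrap-around) burst of erasures," *IEEE Trans. Inf. Theory*, vol. 54, no. 9, 2008.

[12] K. Zhang and C. Tian, "Fundamental limits of coded caching: From uncoded prefetching to coded prefetching," *IEEE J. Sel. Areas Commun.*, vol. 36, no. 8, 2018.
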